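\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace}

\newcommand{\fast}{\texttt{SCvx-fast}\xspace}
\newcommand{\alg}{\texttt{SCvx-path}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cor}{\operatorname{Correct}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\alg: A Quadratically Convergent Algorithm for Subanalytic Optimal Control Problems with Convex Keep-Out Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \fast algorithm of Mao and A\c c\i kme\c se minimizes a convex cost over trajectories that avoid finitely many convex keep-out zones. It was claimed to converge superlinearly under two constraint qualifications. We show that this claim is false, and that under those hypotheses alone no deterministic method that learns the zones from projections and gradients can satisfy it. We then assume that the data are globally subanalytic (for example, semialgebraic) and prove a stronger rate for a new algorithm, \alg. In exact arithmetic, from any strictly feasible point, and after finitely many restarts, it either stops at a global minimizer or generates strictly feasible iterates that converge Q-quadratically. Each iteration solves a bounded, problem-dependent number of convex programs. The rate needs no smoothness, growth condition, strict complementarity or constraint qualification, and solutions need not be isolated. Under Slater's condition the limit is stationary, and it is a global minimizer if the algorithm is also given a dense sequence of sample points. Accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ convex programs, and no deterministic method with the same information has a better order on this class.
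\end{abstract}

\section{Introduction}

In many trajectory planning problems, everything is convex except the requirement to stay out of some convex obstacles. A standard approach projects the current trajectory onto each obstacle, replaces the obstacle by a supporting half-space, and solves the resulting convex program. This is the principle of \cite{mao17} and of the convex feasible set algorithm \cite{cfs}. Mao and A\c c\i kme\c se \cite{source} call it \emph{project-and-convexify} and extend it to nonsmooth obstacles under the name \fast. Their main result, Theorem~4.2, states that convergent \fast sequences converge Q-superlinearly under the linear independence constraint qualification (LICQ) and Slater's condition.

That statement contains no growth or second-order condition, which sets it apart from the rest of the literature. At a regular solution of a smooth problem, sequential convex programming is in general linearly convergent \cite{messerer}, and Anderson acceleration can improve the contraction \cite{frey}. Under a Kurdyka--\L ojasiewicz inequality the guaranteed rate depends on the exponent and may be sublinear \cite{ypl}. Recent superlinear methods need more. The secant acceleration of difference-of-convex iterations in \cite{an} is proved superlinear near a point with positive definite Hessian. SuperPolyak \cite{cd} requires sharp growth and the optimal value. Gebken and Ulbrich \cite{gu} allow growth of any order $p$ at an isolated minimizer, but they use derivatives up to order at least $p$ and non-convex subproblems. Deflation \cite{lvz} treats isolated singular roots of polynomial systems by differentiating the equations. When all defining polynomials are given explicitly, Renegar's algebraic method \cite{renegar} has a $\log\log(1/\varepsilon)$ dependence on the accuracy.

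We ask whether superlinear convergence without a growth condition can be obtained from convex programs and projections alone. The contributions are as follows.
\begin{itemize}
\item For every convex, globally subanalytic instance with a strictly feasible starting point, \alg terminates or eventually converges Q-quadratically through strictly feasible points, with bounded work per iteration (Theorem~\ref{thm:rate}). We know of no earlier superlinear guarantee for this whole class.
\item Under Slater's condition the limit is stationary. With dense sampling it is a global minimizer, and the rate is retained (Theorem~\ref{thm:global}).
\item Theorem~4.2 of \cite{source} fails for a parabolic obstacle, so the algorithm has to be changed. For deterministic methods, subanalyticity cannot simply be omitted, and the order $\log\log(1/\varepsilon)$ is optimal (Theorems~\ref{thm:counter} and~\ref{thm:lower}).
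\end{itemize}
These results concern the dependence on $\varepsilon$ in exact arithmetic. The constants depend on the instance, are not estimated, and may be very large. Unlike \fast, the new algorithm solves many convex programs per iteration, and its cost need not decrease monotonically.

The method surrounds the obstacles with safety margins of size about $t$ and tilts the cost by a term of the same size. For generic proportions, the stationary points then lie on finitely many paths, which are regular for small $t>0$ however degenerate their limits are. A polynomial in a fractional power of $t$ predicts such a path well enough to jump from $t$ to $t^3$.

Several ingredients are borrowed. Extrapolation in a fractional power is the power series endgame of Morgan, Sommese and Wampler \cite{msw}, and related reparametrizations are used for central paths \cite{swm,basu}. Regularity under generic perturbations goes back to \cite{sr}; see \cite{dil} for semialgebraic problems. Our optimality equation is a normal map in the sense of Robinson \cite{robinson}, and the corrector is Steffensen's method. The lower bounds adapt the resisting oracles of \cite{ny} and the polynomial perturbations of \cite{bww} to projections.

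Section~\ref{sec:prob} states the problem, Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:ex} contains the counterexample and the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

Collect the states and controls of a discrete-time trajectory in $y\in\R^N$. We study the problem to which the convergence theorems of \cite{source} refer.

\begin{problem}\label{prob}
Minimize $P(y)$ over $F=\{y\in Y:\ q_j(y)\ge0,\ j=1,\dots,M\}$.
\end{problem}

Linear dynamics, boundary conditions and convex bounds can be placed in $Y$. In \cite{source}, nonlinear dynamics $g(y)=0$ with convex components are relaxed to $g(y)\ge0$ and included among the $q_j$. The accompanying penalty $\|g\|_1$ equals the convex function $\sum_i g_i$ on $F$.

\begin{assumption}[\textbf{Convexity}]\label{as:convex}
The set $Y$ is compact and convex, and $P,q_1,\dots,q_M:\R^N\to\R$ are convex.
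\end{assumption}

A constraint with $q_j\ge0$ everywhere can be discarded, so we suppose that each $q_j$ takes a negative value. The keep-out zone $K_j=\{q_j\le0\}$ then has interior $\{q_j<0\}$. The \emph{strictly feasible} set is $F^\circ=Y\setminus\bigcup_jK_j$.

\begin{assumption}[\textbf{Tameness}]\label{as:tame}
The sets $Y,K_1,\dots,K_M$ and the graph of $P|_Y$ are globally subanalytic.
\end{assumption}

We write \emph{tame} for globally subanalytic. Semialgebraic data are tame, including the fuel cost, cone constraints, ellipsoids and polytopes used in \cite{source}. Real analytic $P$ and $q_j$ are also covered, after intersecting each $K_j$ with a ball whose interior contains $Y$. We use the following standard facts \cite{vdd,vdm}.
\begin{itemize}
\item[(T1)] Sets defined from tame sets by first-order formulas are tame. Tame subsets of $\R$ are finite unions of points and intervals. Discrete tame sets are finite, and tame null sets are nowhere dense.
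\item[(T2)] A tame map on an open set is $C^2$ outside a relatively closed null set. A tame subset of $(0,\infty)\times\R^D$ with finite fibers is, over some interval $(0,t_0)$, a finite union of graphs of tame functions.
\item[(T3)] A tame function of $t>0$ has, for small $t$, a convergent Puiseux expansion $\sum_{i\ge i_0}c_it^{i/p}$, with $i_0\in\mathbb Z$ and $p\in\mathbb N$. In particular, if it is positive, it lies between $t^L$ and $t^{-L}$ for some integer $L\ge1$ and all small $t$.
\end{itemize}

Let $\Pi_j$ be the projection onto $K_j$ and let $d_j(z)=\dist(z,K_j)$. For $z\notin K_j$ put $\nu_j(z)=(z-\Pi_jz)/d_j(z)$. For $z$ on the boundary of $K_j$, let $\nu_j(z)$ be any unit outer normal. The convexification of $F$ at $z\in F$ is
\[
F_z=\{y\in Y:\ l_j(y,z)\ge0\ \ \forall j\},\qquad l_j(y,z)=d_j(z)+\ip{\nu_j(z)}{y-z}.
\]
Convexity gives $l_j(y,z)\le d_j(y)$ and $z\in F_z\subseteq F$. One step of \fast replaces $z$ by a minimizer of $P$ over $F_z$.

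We call $z\in F$ \emph{stationary} if it minimizes $P$ over $F_z$ for some choice of normals. This is the notion of solution in \cite{source}. \emph{Slater's condition} holds at $z$ if, for every choice of normals, some $y\in Y$ has $l_j(y,z)>0$ for all $j$. It holds whenever the sets $F_z$ have interior points, as assumed in \cite{source}.

\section{The \alg Algorithm}\label{sec:algo}

\subsection{Safety Margins}

Put $D=N+M$ and fix $u=(u_0,u_1,\dots,u_M)\in U:=\R^N\times(1,2)^M$. For $t>0$ consider the perturbed problem
\begin{equation}\label{eq:pert}
\min\{P(y)-t\ip{u_0}{y}:\ y\in Y,\ d_j(y)\ge tu_j\ \ \forall j\}.
\end{equation}
Let $f$ equal $P$ on $Y$ and $+\infty$ elsewhere. For $w=(w_0,w_1,\dots,w_M)\in\R^N\times\R^M$ define
\[
y(w)=\operatorname*{argmin}_{y\in Y}\ P(y)+\tfrac12\|y-w_0\|^2.
\]
This map is $1$-Lipschitz and is characterized by $w_0-y(w)\in\partial f(y(w))$. On the open set $\Omega=\{w:\ y(w)\in F^\circ\}$ define
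\begin{equation}\label{eq:theta}
\Theta(w)=\Big(w_0-y-\sum_j(w_j)_+\,\nu_j(y),\ \ \big(d_j(y)-(w_j)_-\big)_{j=1}^M\Big),\qquad y=y(w),
\end{equation}
where $x_\pm=\max\{\pm x,0\}$. The equation $\Theta(w)=tu$ is the Karush--Kuhn--Tucker system of \eqref{eq:pert}, with multipliers $(w_j)_+$ and slacks $(w_j)_-$. One evaluation of $\Theta$ costs one convex program over $Y$ and one projection onto each zone.

Since $z\mapsto z-\Pi_jz$ is $1$-Lipschitz,
\begin{equation}\label{eq:normal}
\|\nu_j(z)-\nu_j(z')\|\le2\|z-z'\|/d_j(z)\qquad(z,z'\notin K_j).
\end{equation}
Thus $\Theta$ is locally Lipschitz. Under Assumption~\ref{as:tame} it is tame, by (T1).

\subsection{Project-and-Convexify with Shrinking Margins}

Algorithm~\ref{alg:init} looks for an approximate solution of $\Theta(w)=tu$. It is \fast with a proximal term and slowly shrinking margins. The shrinking makes each subproblem strictly feasible, which removes the need for a constraint qualification.

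\begin{algorithm}[!ht]
\caption{Initialization}\label{alg:init}
\begin{algorithmic}[1]
\State \textbf{input} A point $a\in F^\circ$, an integer $\kappa\ge2$, and $0<\tau\le\frac14\min_jd_j(a)$.
\State Set $x^0=a$, $I=\lceil\tau^{-2\kappa-6}\rceil$ and $t_i=(2-i/I)\tau$.
\For{$i=1,\dots,I$}
\State Let $x^i$ minimize $P(y)-t_i\ip{u_0}{y}+\frac12\|y-x^{i-1}\|^2$ over $y\in Y$ subject to $l_j(y,x^{i-1})\ge t_iu_j$ for all $j$. Let $\lambda^i,\sigma^i\in\R^M_+$ be the multipliers and slacks.
\State Set $w^i=\big(x^{i-1}+t_iu_0+\sum_j\lambda^i_j\nu_j(x^{i-1}),\ \lambda^i-\sigma^i\big)$.
\State If $\|w^i\|\le t_i^{-2}$ and $\|\Theta(w^i)-t_iu\|\le t_i^\kappa$, \textbf{return} $(t_i,w^i)$.
\EndFor
\State \textbf{fail}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Initialization}]\label{lem:init}
Under Assumption~\ref{as:convex} there are $C,\tau_0>0$, independent of $a$ and $\kappa$, such that for $\tau\le\tau_0$ Algorithm~\ref{alg:init} returns a pair $(t,w)$, and $P(y(w))\le P(a)+C\tau$.
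\end{lemma}
\begin{proof}
By induction and $l_j\le d_j$, we have $d_j(x^i)\ge t_iu_j$ for all $i$. Hence $x^{i-1}$ satisfies the constraints of the $i$th subproblem with slack at least $\tau/I$, and multipliers exist. The optimality condition is $w^i_0-x^i\in\partial f(x^i)$, so $y(w^i)=x^i$ and $w^i\in\Omega$.

Put $\delta_i=\|x^i-x^{i-1}\|$. The subgradient inequality and complementarity give
\[
P(x^{i-1})-P(x^i)+t_i\ip{u_0}{x^i-x^{i-1}}\ \ge\ \delta_i^2+\frac\tau I\|\lambda^i\|_1 .
\]
Summation by parts bounds every partial sum of $t_i\ip{u_0}{x^i-x^{i-1}}$ by $5\tau\max_{y\in Y}|\ip{u_0}{y}|$. Therefore $P(x^i)\le P(a)+C\tau$ for every $i$. Moreover, the right-hand sides sum to at most $C$, so some $i$ has
\[
\delta_i^2\le C/I,\qquad\|\lambda^i\|_1\le C/\tau .
\]
For this $i$ we get $\|w^i\|\le C/\tau$. The blocks of $\Theta(w^i)-t_iu$ are
\[
x^{i-1}-x^i+\sum_j\lambda_j^i\big(\nu_j(x^{i-1})-\nu_j(x^i)\big)
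\quad\text{and}\quad d_j(x^i)-l_j(x^i,x^{i-1})\in[0,2\delta_i].
\]
By \eqref{eq:normal}, the residual is at most $C\tau^{-2}\delta_i\le C\tau^{\kappa+1}$. As $\tau\le t_i\le2\tau$, both tests hold at this $i$ when $\tau$ is small.
\end{proof}

\subsection{The \alg Algorithm}

For an integer $\kappa\ge2$ set
\[
n=2\kappa^2,\qquad Q=\kappa(n+2),\qquad m=\lceil\log_{3/2}Q\rceil .
\]
Let $R=\Theta(w)-tu$. A \emph{Steffensen step} leaves $w$ unchanged if $R=0$. Otherwise it replaces $w$ by $w-B^{-1}R$, where
\[
Be_i=\frac{\Theta(w+\|R\|e_i)-\Theta(w)}{\|R\|},\qquad i=1,\dots,D,
\]
and $e_i$ are the coordinate vectors. We write $\Cor(w,t)$ for the result of $m$ such steps. Algorithm~\ref{alg:jump} uses this corrector to move from $t$ to $t^3$.

\begin{algorithm}[!ht]
\caption{Extrapolation}\label{alg:jump}
\begin{algorithmic}[1]
\State \textbf{input} $(t,w)$ and $\kappa$. Set $s=t^{1/\kappa}$.
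\State For $i=0,\dots,n$, set $s_i=s-it^\kappa$, $t_i=s_i^\kappa$ and $w^{i}=\Cor(w,t_i)$.
\State Find the vector polynomial $\Lambda$ of degree at most $n$ with $\Lambda(s_i)=t_i^2w^{i}$ for all $i$.
\State \textbf{return} $\big(t^3,\ \Cor(t^{-6}\Lambda(s^3),\,t^3)\big)$.
\end{algorithmic}
\end{algorithm}

A suitable $\kappa$ is not known in advance, so Algorithm~\ref{alg:main} tries $\kappa=2,3,\dots$ in successive \emph{runs}. A run fails if Algorithm~\ref{alg:init} fails, if a matrix $B$ is singular, if $\Theta$ is requested outside $\Omega$, or if a test in step~5 is violated. The next run then begins.

The algorithm also reads a sequence of \emph{samples} $a^0,a^1,\dots\in Y$ with $a^0\in F^\circ$. The \emph{anchor} $a$ is the cheapest strictly feasible sample read so far. Put
\[
P_\infty=\inf\{P(a^i):\ a^i\in F^\circ\}.
\]
The constant sequence $a^i=a^0$ gives a local method. For global optimization one takes a sequence dense in $Y$, such as the projections onto $Y$ of the rational points.

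\begin{algorithm}[!ht]
\caption{The \alg Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input} $u\in U$ and the samples. Set $a=a^0$.
\For{$\kappa=2,3,\dots$}
\State \textbf{step 1} Read a sample and update $a$. Set $\tau=\min\{2^{-2\kappa^2},\frac14\min_jd_j(a)\}$.
\State \textbf{step 2} Let $\hat y$ minimize $P-\tau\ip{u_0}{\cdot}$ over $Y$. If $\hat y\in F^\circ$ and $P(\hat y)=\min_YP$, \textbf{return} $\hat y$.
\State \textbf{step 3} Get $(t,w)$ from Algorithm~\ref{alg:init}. Set $w\gets\Cor(w,t)$, $z^0=y(w)$, $\Delta_{-1}=\frac12$.
\For{$k=0,1,\dots$}
\State \textbf{step 4} Update $(t,w)$ by Algorithm~\ref{alg:jump}. Set $z^{k+1}=y(w)$ and $\Delta_k=\|z^{k+1}-z^k\|$. Read a sample and update $a$.
\State \textbf{step 5} End this run unless
\[
\|\Theta(w)-tu\|\le t,\qquad\Delta_k\le\Delta_{k-1}^2,\qquad P(z^{k+1})\le P(a)+t^{1/\kappa}.
\]
\EndFor
\EndFor
\end{algorithmic}
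\end{algorithm}

\begin{remark}
If a point $z\in F$ satisfying Slater's condition is known, then maximizing $\min_jl_j(\cdot,z)$ over $Y$ gives $a^0\in F^\circ$ with one convex program.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{as:convex} and~\ref{as:tame} are in force throughout this section. Constants $C$ and the meaning of ``small $t$'' may depend on the data and on $u$, but never on $\kappa$ or $k$.

\subsection{Solution Paths}

Let $\Omega_{\rm reg}$ be the open tame set of points of $\Omega$ near which $\Theta$ is $C^2$ with invertible derivative. Let $\Sigma=\Theta(\Omega\setminus\Omega_{\rm reg})$. Call $u\in U$ \emph{generic} if $tu\notin\Sigma$ for all small $t>0$. This is a condition on a parameter of the algorithm, and places no restriction on Problem~\ref{prob}.

\begin{lemma}[\textbf{Genericity}]\label{lem:generic}
The non-generic $u$ form a nowhere dense null set.
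\end{lemma}
\begin{proof}
By (T2), $\Theta$ is $C^2$ outside a relatively closed null set. The image of that set is null because $\Theta$ is locally Lipschitz between spaces of equal dimension. The critical values of the $C^2$ part are null by Sard's theorem. So $\Sigma$ is null. By Fubini's theorem, $\{t>0:\ tu\in\Sigma\}$ is null for almost every $u$, and it is then finite by (T1). The non-generic set is thus null. It is tame, hence nowhere dense.
\end{proof}

Fix a generic $u$. For small $t$, all solutions of $\Theta(w)=tu$ are isolated, so
\[
Z(t)=\{w\in\Omega:\ \Theta(w)=tu,\ \|w\|\le t^{-2}\}
\]
is finite. By (T2), for small $t$ it consists of the values of finitely many tame functions $\omega(t)$, which we call \emph{paths}. By (T3), the bounded function $y(\omega(t))$ has a limit $y_\omega$ as $t\downarrow0$.

\begin{lemma}[\textbf{Polynomial conditioning}]\label{lem:cond}
There are positive integers $L,\ell,L'$ such that the following hold for small $t$.
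\begin{enumerate}
\item[(a)] If $\omega$ is a path and $\|w-\omega(t)\|\le t^\ell$, then $w\in\Omega$ and $\|\Theta(w)-tu\|\le t^{-L}\|w-\omega(t)\|$. Moreover, for every $\kappa$, $\Cor(w,t)$ is well defined and lies within $\min\{t^\ell,t^Q\}$ of $\omega(t)$.
\item[(b)] If $w\in\Omega$, $\|w\|\le t^{-2}$ and $\|\Theta(w)-tu\|<t^{L'}$, then $\|w-\omega(t)\|<t^\ell$ for some path $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The radius $\frac12\min\{1,\dist(\omega(t),\R^D\setminus\Omega_{\rm reg})\}$ is a positive tame function of $t$. The maxima of $\|\Theta'\|$ and $\|\Theta''\|$ on the closed ball of this radius about $\omega(t)$ are finite tame functions. So is $\|A^{-1}\|$, where $A=\Theta'(\omega(t))$. By (T3) there is $L$, common to all paths, such that the radius is at least $t^L$ and these three quantities are at most $t^{-L}$.

Put $\ell=7L$ and $e=\|w-\omega(t)\|\le t^\ell$. Then $\|R\|\le t^{-L}e$, all points used in a Steffensen step lie in the ball, and
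\[
\|B-A\|\le Ct^{-2L}e,\qquad\|R-A(w-\omega(t))\|\le t^{-L}e^2 .
\]
For small $t$ the first bound gives $\|B^{-1}\|\le2t^{-L}$. The error after the step is
\[
\big\|B^{-1}\big(B(w-\omega(t))-R\big)\big\|\le Ct^{-3L}e^2\le e^{3/2}.
\]
After $m$ steps it is at most $e^Q\le\min\{t^\ell,t^Q\}$.

(b) Consider the set of $w\in\Omega$ with
\[
\|w\|\le t^{-2},\qquad\|\Theta(w)-tu\|\le t/2,\qquad\dist(w,Z(t))\ge t^\ell,
\]
where the distance to the empty set is $+\infty$. The second inequality forces $d_j(y(w))\ge t/2$ for all $j$, so this set is compact. It contains no solution of $\Theta(w)=tu$. Let $\mu(t)$ be the least residual on it, or $t/2$ if it is empty. Then $\mu$ is tame and $0<\mu(t)\le t/2$. By (T3), $\mu(t)\ge t^{L'}$ for some $L'$, which proves (b).
\end{proof}

Let $p$ be a common denominator of the Puiseux exponents of all paths.

\begin{lemma}[\textbf{Extrapolation}]\label{lem:jump}
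Let $\kappa$ be a sufficiently large multiple of $p$. Suppose that $0<t\le2^{1-2\kappa^2}$ and $\|w-\omega(t)\|\le t^Q$ for a path $\omega$. Then Algorithm~\ref{alg:jump} is well defined, and its output $(t^3,w^+)$ satisfies $\|w^+-\omega(t^3)\|\le(t^3)^Q$.
\end{lemma}
\begin{proof}
Take $\kappa\ge3\ell+7$. The bound on $t$ gives $\kappa nt\le1$ and $s\le2^{1-2\kappa}$. In particular, $t$ and $s$ are small when $\kappa$ is large.

\emph{Nodes.} We have $0<s_i\le s$ and $0\le t-t_i\le\kappa nt^\kappa\le t^{\kappa-1}\le t/2$. Since $\|\omega(t)\|\le t^{-2}$, termwise differentiation of the Puiseux series gives $\|\omega'(t)\|\le Ct^{-3}$. Hence
\[
\|w-\omega(t_i)\|\le t^Q+Ct^{\kappa-4}\le(t/2)^\ell\le t_i^\ell .
\]
Lemma~\ref{lem:cond}(a) yields $\|w^{i}-\omega(t_i)\|\le t^Q$.

\emph{Interpolation error.} The function $V_0(x)=x^{2p}\omega(x^p)$ is bounded near $0$ and its expansion has integer exponents. It therefore extends to a bounded holomorphic function on a disc $|x|\le\rho$, with $\rho\le1$. The function
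\[
V(x)=V_0(x^{\kappa/p})
\]
is holomorphic on the same disc with the same bound, and equals $x^{2\kappa}\omega(x^\kappa)$ for $0<x\le s$. Let $\Lambda_0$ interpolate $V$ at $s_0,\dots,s_n$. These nodes and $s^3$ lie in $[0,s]\subseteq[0,\rho/2]$. The Lagrange remainder formula, applied to each coordinate, and Cauchy's estimate give
\[
\|\Lambda_0(s^3)-V(s^3)\|\le C(2s/\rho)^{n+1}\le Cs^{n/2}=Ct^\kappa ,
\]
because $2s/\rho\le\sqrt s$ for large $\kappa$.

\emph{Data error.} The nodes are at least $t^\kappa$ apart. Each Lagrange basis polynomial therefore has modulus at most $t^{-\kappa n}$ at $s^3$, and
\[
\|\Lambda(s^3)-\Lambda_0(s^3)\|\le(n+1)t^{Q-\kappa n}=(n+1)t^{2\kappa}\le t^\kappa .
\]

Finally $V(s^3)=t^6\omega(t^3)$, so
\[
\|t^{-6}\Lambda(s^3)-\omega(t^3)\|\le Ct^{\kappa-6}\le(t^3)^\ell .
\]
Apply Lemma~\ref{lem:cond}(a) at $t^3$.
\end{proof}

\subsection{Global Convergence}

We first show that some run does not fail. The properties of the limit will then follow from the tests in step~5.

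\begin{lemma}[\textbf{Finitely many restarts}]\label{lem:restart}
Fix a generic $u$ and the sample sequence. There is $\kappa_0$ such that a run whose index $\kappa\ge\kappa_0$ is a multiple of $p$ cannot fail.
\end{lemma}
\begin{proof}
\textbf{Case 1}: some path has $y(\omega(t))=y_\omega$ for all small $t$. Then $y_\omega\in F^\circ$. For small $t$ we have $d_j(y_\omega)>tu_j$ for all $j$, so the slacks in \eqref{eq:theta} are positive and the multipliers vanish. Thus $tu_0\in\partial f(y_\omega)$. Letting $t\downarrow0$ shows that $y_\omega$ minimizes $P$ over $Y$.

For small $\tau$, the point $y_\omega$ is also the only minimizer of $P-\tau\ip{u_0}{\cdot}$ over $Y$. Otherwise there would be a segment of minimizers $y$ starting at $y_\omega$. For $y$ near $y_\omega$, the points $\big(y+\tau u_0,(\tau u_j-d_j(y))_j\big)$ would be non-isolated solutions of $\Theta(w)=\tau u$. Hence step~2 returns $y_\omega$ when $\kappa$ is large.

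\textbf{Case 2}: there is no such path. By (T3), every path then satisfies
\begin{equation}\label{eq:lead}
y(\omega(t))=y_\omega+c\,t^\alpha+o(t^\alpha)
\end{equation}
with $c\ne0$ and $\alpha>0$ depending on the path. Take $\kappa$ to be a large multiple of $p$. In particular, let $\kappa>L'$, $Q\ge\ell+L+1$, and, for all paths, $\kappa\ge2/\alpha$ and $Q\ge\alpha+1$.

By Lemma~\ref{lem:init}, Algorithm~\ref{alg:init} returns $(t,w)$ with $t\le2\tau\le2^{1-2\kappa^2}$. By Lemma~\ref{lem:cond}(b), $w$ is within $t^\ell$ of $\omega(t)$ for some path $\omega$. Since $P$ is Lipschitz on $Y$,
\[
P(y_\omega)\le P(a)+C(\tau+t^\ell+t^\alpha).
\]
At this moment the samples $a^0,\dots,a^{\kappa-1}$ have been read, whatever happened in earlier runs. The right side therefore tends to $P_\infty$ as $\kappa\to\infty$. The left side takes only finitely many values, so for large $\kappa$
\begin{equation}\label{eq:value}
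P(y_\omega)\le P_\infty .
\end{equation}

Write $\theta_k=t^{3^k}$. By Lemmas~\ref{lem:cond}(a) and~\ref{lem:jump} and induction, the point $w$ that defines $z^k$ is well defined and lies within $\theta_k^Q$ of $\omega(\theta_k)$. It remains to check the three tests.

The residual at this point is at most $\theta_k^{Q-L}\le\theta_k$, so the first test holds. By \eqref{eq:lead} and $Q\ge\alpha+1$,
\[
\tfrac12\|c\|\theta_k^\alpha\le\Delta_k\le2\|c\|\theta_k^\alpha\qquad(k\ge0).
\]
For small $t$ this gives $\Delta_0\le\frac14$ and
\[
\Delta_{k+1}\le2\|c\|\theta_k^{3\alpha}\le\tfrac14\|c\|^2\theta_k^{2\alpha}\le\Delta_k^2,
\]
which is the second test. Finally, \eqref{eq:lead} and \eqref{eq:value} give
\[
P(z^k)\le P_\infty+C\theta_k^\alpha\le P(a)+\theta_k^{1/\kappa}
\]
for every anchor $a$, which is the third test.
\end{proof}

By Lemma~\ref{lem:generic}, a vector $u$ drawn from a density on $U$ is generic almost surely. There is also a \emph{deterministic version}. Keep $u$ constant on each block of runs $2^i\le\kappa<2^{i+1}$, and let these values range over the rational points of $U$, each one infinitely often. Some rational $u$ is generic, and its blocks contain arbitrarily large multiples of its $p$. So Lemma~\ref{lem:restart} again provides a run that cannot fail.

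\begin{theorem}[\textbf{Global convergence}]\label{thm:global}
Let Assumptions~\ref{as:convex} and~\ref{as:tame} hold and let $a^0\in F^\circ$. Run \alg with a generic $u$, or in its deterministic version. Then either it returns a global minimizer of Problem~\ref{prob} after finitely many operations, or it has a last run, which is infinite. In the second case the iterates $z^k$ of that run lie in $F^\circ$ and converge to a point $z^*\in F$ with the following properties.
\begin{enumerate}
\item[(a)] $P(z^*)\le P_\infty\le P(a^0)$.
\item[(b)] If Slater's condition holds at $z^*$, then $z^*$ is stationary.
\item[(c)] If the samples are dense in $Y$, then $z^*$ minimizes $P$ over the closure of $F^\circ$. If in addition Slater's condition holds at some global minimizer of Problem~\ref{prob}, then $z^*$ is a global minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
A point returned in step~2 is feasible and minimizes $P$ over $Y$. A failed run has finite length. If no point is returned, Lemma~\ref{lem:restart} therefore shows that some run never ends. Its index may be smaller than $\kappa_0$, so from here on we use only the fact that it does not fail.

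All its points $w$ lie in $\Omega$, so $z^k\in F^\circ$. The second test gives $\Delta_k\le4^{-2^k}$, so $z^k$ converges to a point $z^*$ in the closure of $F^\circ$. Let $\theta_k\to0$ be the value of $t$ belonging to $z^k$. The run reads all remaining samples, so the third test gives (a).

For (b), pass to a subsequence along which $\nu_j(z^k)\to\nu_j^*$ for all $j$. These limits are an admissible choice of normals at $z^*$. Let $J=\{j:\ z^*\in K_j\}$, and let $\lambda^k_j=(w_j)_+$ at the point $w$ that defines $z^k$. For $j\notin J$ and large $k$ we have $d_j(z^k)>3\theta_k$. The first test then forces $(w_j)_->0$, so $\lambda_j^k=0$. The same test and $w_0-z^k\in\partial f(z^k)$ give
\[
P(y)-P(z^k)\ge\sum_{j\in J}\lambda_j^k\ip{\nu_j(z^k)}{y-z^k}-C\theta_k\qquad(y\in Y).
\]
Taking for $y$ a Slater point for the normals $\nu_j^*$ shows that the $\lambda_j^k$ are bounded. Along a further subsequence they converge to some $\lambda_j^*\ge0$. Then
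\[
P(y)-P(z^*)\ge\sum_{j\in J}\lambda_j^*\ip{\nu_j^*}{y-z^*}\ge0\qquad(y\in F_{z^*}).
\]

For (c), the set $F^\circ$ is relatively open in $Y$, so density gives $P_\infty=\inf_{F^\circ}P$. Now use (a). If Slater's condition holds at a global minimizer $\bar z$, the open segment from $\bar z$ to a Slater point lies in $F^\circ$. Hence $\inf_{F^\circ}P=\min_FP$.
\end{proof}

\subsection{Quadratic Convergence}

We count each projection as a convex program, and allow a bounded number of convex programs for producing each sample.

\begin{theorem}[\textbf{Quadratic convergence}]\label{thm:rate}
Let Assumptions~\ref{as:convex} and~\ref{as:tame} hold and let $a^0\in F^\circ$. Run \alg with a generic $u$, or in its deterministic version, and suppose that it does not terminate. Then the iterates of its last run satisfy, for all $k\ge0$,
\[
\|z^{k+1}-z^*\|\le2\|z^k-z^*\|^2,\qquad\|z^k-z^*\|\le2\cdot4^{-2^k}.
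\]
The number of convex programs per iteration is bounded independently of $k$. Consequently there are $C_0,C_1$, independent of $\varepsilon\in(0,1/4)$, such that all iterates produced after
\[
C_0+C_1\log\log(1/\varepsilon)
\]
convex programs, counted from the start of the first run, are strictly feasible and within $\varepsilon$ of $z^*$.
\end{theorem}
\begin{proof}
We have $\Delta_0\le\frac14$ and $\Delta_{i+1}\le\Delta_i^2$. Thus $\|z^k-z^*\|\le\sum_{i\ge k}\Delta_i\le\frac43\Delta_k$, which gives the second estimate. Since $\Delta_{i+1}\le\Delta_i/16$ for $i\ge1$,
\[
\|z^{k+1}-z^*\|\le\tfrac{16}{15}\Delta_k^2,\qquad
\|z^k-z^*\|\ge\Delta_k-\tfrac{16}{15}\Delta_k^2\ge\tfrac{11}{15}\Delta_k .
\]
The first estimate follows from $\frac{16}{15}(\frac{15}{11})^2<2$.

An iteration reads one sample and evaluates $\Theta$ at most $(n+2)m(D+1)+1$ times. The integers $n$ and $m$ are fixed during the last run. By Theorem~\ref{thm:global}, the work before the first iteration of that run is finite, and it does not depend on $\varepsilon$.
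\end{proof}

\section{Examples and Lower Bounds}\label{sec:ex}

All our examples have a single time node, $N=2$, $M=1$ and
\begin{equation}\label{eq:ex}
P(y)=2y_1^2-y_1-y_2,\qquad Y=[-2,2]\times[-10,10],\qquad q(y)=h(y_1)-y_2 .
\end{equation}
Call $h\in C^1(\R)$ \emph{admissible} if $h(\xi)=\xi^2$ outside $[0,1]$ and all difference quotients of $h'$ lie in $[1,3]$. The keep-out zone is the epigraph of $h$.

Every admissible $h$ satisfies the hypotheses of \cite{source}. The data are convex, and LICQ holds because $\nabla q=(h',-1)\ne0$. The projection of $z\in F$ onto the zone is a point $(\xi,h(\xi))$ with $\xi$ between $0$ and $z_1$. It lies in $[-2,2]\times[0,4]$, so the part of $Y$ below the tangent at that point has interior.

Along the boundary of the zone, the cost has derivative
\[
\psi(\xi)=4\xi-1-h'(\xi).
\]
The difference quotients of $\psi$ lie in $[1,3]$, with $\psi(0)=-1$ and $\psi(1)=1$. So $\psi$ has a unique zero $r\in[\frac13,\frac23]$. The minimizer of $P$ over $Y$ is infeasible, so every stationary point touches the zone. It follows that $y^*=(r,h(r))$ is the only stationary point and the global minimizer.

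\begin{theorem}[\textbf{Linear convergence of \fast}]\label{thm:counter}
Let $h(\xi)=\xi^2$. Start \fast at $(\xi_0,\xi_0^2)$, with $\xi_0\ne\frac12$ close to $\frac12$. Then $z^k\to y^*$ and $\|z^{k+1}-y^*\|/\|z^k-y^*\|\to\frac12$.
\end{theorem}
\begin{proof}
Let $(\xi_k,\xi_k^2)$ be the projection of $z^k$ and put $e_k=\xi_k-\frac12$. Minimizing $P$ below the tangent gives
\[
z^{k+1}=(\eta,\ \eta^2-e_k^2/4),\qquad\eta=\tfrac12+\tfrac12e_k .
\]
The projection is $1$-Lipschitz and fixes $(\eta,\eta^2)$, so $|e_{k+1}-e_k/2|\le e_k^2/4$. Hence $e_k\ne0$, $e_k\to0$ and $e_{k+1}/e_k\to\frac12$. Finally, $z^{k+1}-y^*=\frac12e_k(1,1)+O(e_k^2)$.
\end{proof}

This contradicts Theorem~4.2 of \cite{source}. The argument there relies on the linear growth inequality of its Lemma~4.6, whose proof concludes only that the value function is continuous.

Now consider any deterministic method that knows $P$ and $Y$ and learns about the zone through \emph{queries}. A query at $x\in\R^2$ returns either the projection of $x$ onto the zone, or the pair $(q(x),\nabla q(x))$. All other computation is free, including convex programs built from earlier answers. The deterministic version of \alg is such a method.

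\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
There is $\gamma\in(0,1)$ with the following property. Take any deterministic method as above, and let $\hat z^W$ be its estimate after $W$ queries on \eqref{eq:ex}.
\begin{enumerate}
\item[(a)] For some admissible $h$, $\|\hat z^W-y^*\|\ge\frac15\gamma^{2W}$ for all $W\ge1$.
\item[(b)] For some admissible and tame $h$, $\|\hat z^W-y^*\|\ge\frac15\gamma^{16^W}$ for all $W\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each answer is determined by $x$ and by $(\xi,h(\xi),h'(\xi))$ at one \emph{abscissa} $\xi$. For an evaluation, $\xi=x_1$. For a projection, $\xi$ is the zero of
\[
G(\xi)=\xi-x_1+h'(\xi)\,(h(\xi)-x_2)_+ .
\]
This function is strictly increasing, being the derivative of the strongly convex function $\frac12(\xi-x_1)^2+\frac12(h(\xi)-x_2)_+^2$. We insert an extra evaluation at every estimate, so that $\hat z^W$ becomes query number $2W$.

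\emph{The adversary.} Fix numbers $\beta_k>0$ with $\beta_{k+1}\le\beta_k/10$, and let $h_0(\xi)=\xi^2$. Suppose that the admissible function $h_k$ agrees with the first $k$ answers, whose abscissae are $\xi_1,\dots,\xi_k$. Let $r_k$ be the zero of the corresponding $\psi$. Below we choose a $C^1$ function $b_k$, vanishing outside $[0,1]$, such that $h_k\pm b_k$ are admissible and
\[
b_k(\xi_i)=b_k'(\xi_i)=0\quad(i\le k),\qquad b_k(r_k)=0,\qquad b_k'(r_k)=\beta_k .
\]
If the next query has abscissa at most $r_k$ under $h_k$, put $h_{k+1}=h_k+b_k$. Otherwise put $h_{k+1}=h_k-b_k$. Answer the query according to $h_{k+1}$.

In the first case $G(r_k)$ does not decrease, so the abscissa $\xi_{k+1}$ under $h_{k+1}$ is still at most $r_k$. On the other hand $\psi(r_k)$ becomes $-\beta_k$, so $r_{k+1}-r_k\in[\beta_k/3,\beta_k]$. The second case is symmetric. Later zeros move by at most $\sum_{i>k}\beta_i\le\beta_k/9$ in total, and therefore
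\begin{equation}\label{eq:sep}
|r_l-\xi_{k+1}|\ge\beta_k/5\qquad(l>k).
\end{equation}
In both constructions below, $h_k$ converges in $C^1$ to an admissible $h$. This $h$ agrees with all answers, and $r_l\to r$. By \eqref{eq:sep}, $\|\hat z^W-y^*\|\ge\beta_{2W-1}/5$.

\emph{(a)} Choose a smooth $\chi$ with $\chi(x)=x$ on $[-2,2]$, $|\chi''|\le1$, and support in some interval $[-A,A]$. For $\gamma\le1/(10A)$ put
\[
\beta_k=\gamma^{k+1},\qquad b_k(\xi)=\beta_k^2\,\chi\big((\xi-r_k)/\beta_k\big).
\]
The support of $b_k$ lies in $[0,1]$. For $k\ge1$ it lies within $\beta_{k-1}/10$ of $r_k$, so by \eqref{eq:sep} it avoids $\xi_1,\dots,\xi_k$. It also lies within $2\beta_{k-1}$ of $r_{k-1}$, where $b_{k-1}''=0$. Thus the supports are nested and the sets $\{b_k''\ne0\}$ are disjoint. Since $|b_k''|\le1$, all $h_k\pm b_k$ are admissible. The $C^1$ norms of the $b_k$ are summable, and (a) follows.

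\emph{(b)} Put $\beta_k=\gamma^{4^k}$ and $X_k=\{0,1,\xi_1,\dots,\xi_k\}\cap[0,1]$. On $[0,1]$ let
\[
b_k(\xi)=\beta_k(\xi-r_k)\prod_{x\in X_k}\Big(\frac{\xi-x}{r_k-x}\Big)^2 .
\]
By \eqref{eq:sep} and $r_k\in[\frac13,\frac23]$, the modulus of this polynomial on the complex disc $|\xi|\le2$ is at most
\[
3\cdot9^4\,\beta_k\prod_{i<k}(15/\beta_i)^2\le3\cdot9^4\cdot225^k\,\gamma^{4^k/3}.
\]
For small $\gamma$ these bounds sum to at most $\frac12$. Cauchy's estimate then gives $\sum_k|b_k''|\le1$ on $[0,1]$, so all $h_k\pm b_k$ are admissible. On $[0,1]$ the limit $h$ is the restriction of a function holomorphic in $|\xi|<2$, and elsewhere it equals $\xi^2$. Hence $h$ is tame, and (b) follows.
\end{proof}

Part (a) excludes superlinear convergence with a bounded number of queries per iteration under the hypotheses of \cite{source}. Part (b) shows that on tame problems a deterministic method can be forced to make $\Omega(\log\log(1/\varepsilon))$ queries, which matches the order in Theorem~\ref{thm:rate}.

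\section{Conclusions}\label{sec:conc}

Convexity, LICQ and Slater's condition do not make project-and-convexify superlinear, and no other deterministic use of the same information does so. For globally subanalytic data with a strictly feasible point, vanishing safety margins and extrapolation give Q-quadratic convergence with bounded work per iteration, however degenerate the solution. Under Slater's condition the limit is stationary, and with dense sampling it is globally optimal. The resulting order $\log\log(1/\varepsilon)$ is optimal for deterministic methods. The parameters of \alg were chosen for the proof, and we make no claim about real-time performance. Bounding the number of restarts for specific problem classes and treating finite precision remain open.

\begin{thebibliography}{99}

\bibitem{an} N.~T. An. Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

\bibitem{basu} S.~Basu and A.~Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. \emph{Adv. Appl. Math.}, 156, 2024.

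\bibitem{bww} R.~Brent, S.~Winograd, and P.~Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20:327--341, 1973.

\bibitem{cd} V.~Charisopoulos and D.~Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

\bibitem{vdd} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.}, 15:189--193, 1986.

\bibitem{vdm} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{dil} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.

\bibitem{frey} J.~Frey, D.~Kiessling, K.~Baumg\"artner, and M.~Diehl. Anderson acceleration for linearly converging SQP-type methods. arXiv:2604.14803, 2026.

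\bibitem{gu} B.~Gebken and M.~Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

\bibitem{lvz} A.~Leykin, J.~Verschelde, and A.~Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.}, 359:111--122, 2006.

\bibitem{cfs} C.~Liu, C.-Y. Lin, and M.~Tomizuka. The convex feasible set algorithm for real time optimization in motion planning. arXiv:1709.00627, 2017.

\bibitem{source} Y.~Mao and B.~A\c c\i kme\c se. SCvx-fast: A superlinearly convergent algorithm for a class of non-convex optimal control problems. arXiv:2112.00108, 2021.

\bibitem{mao17} Y.~Mao, D.~Dueri, M.~Szmuk, and B.~A\c c\i kme\c se. Successive convexification of non-convex optimal control problems with state constraints. \emph{IFAC-PapersOnLine}, 50(1):4063--4069, 2017.

\bibitem{messerer} F.~Messerer, K.~Baumg\"artner, and M.~Diehl. Survey of sequential convex programming and generalized Gauss--Newton methods. \emph{ESAIM Proc. Surveys}, 71:64--88, 2021.

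\bibitem{msw} A.~P. Morgan, A.~J. Sommese, and C.~W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 63:391--409, 1992.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{renegar} J.~Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM J. Comput.}, 21:1008--1025, 1992.

\bibitem{robinson} S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17:691--714, 1992.

\bibitem{sr} J.~E. Spingarn and R.~T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4:425--430, 1979.

\bibitem{swm} J.~Stoer, M.~Wechs, and S.~Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. \emph{Math. Oper. Res.}, 23:832--862, 1998.

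\bibitem{ypl} P.~Yu, T.~K. Pong, and Z.~Lu. Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. arXiv:2001.06998, 2020.

\end{thebibliography}
\end{document}
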